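# Conditional distribution estimation in functional index models with a smooth design and an arbitrary response: the exceptional indices have finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional distribution function of a real response given $D$ linear scores of a random curve in an infinite-dimensional Hilbert space. Suppose that the curve is Gaussian or, more generally, has a square integrable density with respect to a law whose characteristic functional decays rapidly. We prove that, for every response, any given order of smoothness in the scores holds outside a finite-dimensional set of indices, wherever the scores have positive density. For a single index and Gaussian curves, dimension means Hausdorff dimension in the covariance metric. For several indices it is defined through the smallest principal angle. In particular, the classical asymptotics of the single-index local linear estimator hold, at nondegenerate points, outside a set of indices of dimension at most five.

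For independent Gaussian curves we solve the corresponding minimax problem. Consider the set of indices at which the quadratic error is not $O(n^{-r})$, where $0<r<1$. The smallest dimension that an estimator can guarantee for this set, over all responses, is exactly $D/(1-r)$ at a given curve and $Dr/(1-r)$ for a weighted integrated error. For Gaussian curves we also obtain confidence intervals, without smoothness, along an index estimated from a separate sample, under anti-concentration and nondegeneracy conditions.

**Keywords:** conditional distribution function, single functional index, multi-index model, local linear estimation, mean squared error, asymptotic normality, Hausdorff dimension.

**2020 Mathematics Subject Classification:** 62G05, 62G20, 62R10, 28A78.

## 1 Introduction

Prediction of a real variable $Y$ from a curve $X$ often starts from an estimate of the conditional distribution function, from which quantiles and prediction intervals are derived. For a finite-dimensional covariate, local linear fitting is a standard tool (Fan and Gijbels [11]). It was carried over to functional covariates by Barrientos-Marin et al. [4] for regression and by Demongeot et al. [9] for the conditional distribution.

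The functional index model of Ferraty et al. [12] replaces the curve by a score $\langle\theta,X\rangle$, in order to recover one-dimensional rates. Ait-Saïdi et al. [1] selected $\theta$ by cross-validation, and Chen et al. [7] obtained polynomial prediction rates with one or several unknown indices. Conditional distributions given a score were studied by Hall and Yao [16] for vectors and by Attaoui and Ling [2] for functional time series. Benaissa and Chouaf [5] considered the quadratic error, the asymptotic normality and confidence intervals for the local linear estimator along a fixed index, and they proposed the multi-index case for further work.

These works assume that the conditional law varies regularly with the score. For one fixed index, some such assumption is unavoidable. Without it there is no rate of convergence (Györfi et al. [14, Chapter 3]), and confidence intervals valid for all laws cannot shrink when the score has no atoms (Barber [3], Gupta et al. [13]). Ciosek et al. [8] restore smoothness by adding fresh noise to each score. A curve, however, has an infinite-dimensional family of scores, and all of them are attached to the same response. We therefore ask: **along how many indices can one response defeat the theory?**

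We show that, when the law of $X$ is smooth in the sense of assumption (H1) below, these indices form a finite-dimensional set, whatever the response. With $D$ indices, smoothness of order $s$ fails on a set of dimension at most $2s+D$, and one set serves for all curves $x$ and all thresholds $y$ (Theorem 1). For Gaussian curves this bound is attained, and we find the exact minimax dimension of the set on which a given rate of convergence fails (Theorem 2). We deduce the asymptotics of the local linear estimator outside a set of dimension at most $D+4$ (Theorems 3 and 4). Finally, for Gaussian curves, the sampling error of an independently estimated index can be enough to keep it away from the exceptional set, so that no noise has to be added (Theorem 5).

The closest earlier results belong to the theory of exceptional projections of Kaufman [18], Falconer [10], and Peres and Schlag [21]. For a compactly supported $L^2$ density on $\mathbb R^p$, the estimate of [21] bounds by $(D-1)(p-D)+2s$ the Hausdorff dimension of the $D$-planes on which the projection has Sobolev smoothness less than $s$. Thus, for $D=1$, a finite-dimensional covariate and one value of $y$, the upper bound in Theorem 1 is essentially theirs. Their proof uses Lebesgue measure on the ambient space, and their bound diverges with $p$ when $D\ge2$.

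In infinite dimension, Hunt and Kaloshin [17] studied typical projections of fractal sets. Hall and Li [15] and Leeb [19] proved approximate linearity of conditional means along most directions as the dimension grows. These results do not bound the dimension of the exceptional set. Our upper bounds combine the Halász–Montgomery argument for large values [20] with Rademacher–Menshov chaining. Our lower bounds superpose perturbations at many scales, as is done for individual lower rates in [14, Chapter 3].

Section 2 presents the model and the estimators. Section 3 contains the assumptions and the results. The proofs are in Section 4.

## 2 The model

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable, infinite-dimensional real Hilbert space. By a *response* we mean an arbitrary conditional law of $Y$ given $X$. We write $G(y)=\mathbb P(Y\le y)$.

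Fix a bounded, self-adjoint, positive and injective operator $\Sigma$, and put $|v|_\Sigma=\langle\Sigma v,v\rangle^{1/2}$. In the main example $\Sigma$ is the covariance of $X$. Fix also $D\ge1$. An *index* is a family $\theta=(\theta_1,\dots,\theta_D)$ in $\mathcal H$ that is orthonormal for $|\cdot|_\Sigma$, and $\mathcal S$ is the set of indices. Since conditioning depends only on the span of the family, this normalisation loses nothing. For $t\in\mathbb R^D$ we write
$$\theta t=\sum_{l=1}^D t_l\theta_l,\qquad \langle\theta,x\rangle=(\langle\theta_l,x\rangle)_{l\le D}.$$

The quantity to be estimated is
$$F(\theta,y,x)=F_\theta(y\mid\langle\theta,x\rangle),\qquad F_\theta(y\mid u)=\lim_{h\to0}\mathbb P\big(Y\le y\ \big|\ \|\langle\theta,X\rangle-u\|\le h\big).$$
The limit exists at almost every value $u$ of the score. We do not suppose that $Y$ depends on $X$ only through $\langle\theta,X\rangle$.

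When it exists, $q_\theta(y,\cdot)$ denotes the Lebesgue density of the measure $\mathbb P(Y\le y,\langle\theta,X\rangle\in\cdot)$, and $p_\theta=q_\theta(+\infty,\cdot)$. We take continuous versions whenever possible, and then $F_\theta=q_\theta/p_\theta$ on $\{p_\theta>0\}$.

To measure the size of a set of indices, put
$$\Delta(\theta,\theta')=\min_{\|t\|=\|t'\|=1}|\theta t-\theta't'|_\Sigma,\qquad \mathcal B(\theta,\delta)=\{\theta'\in\mathcal S:\Delta(\theta,\theta')\le\delta\}.$$
For $E\subset\mathcal S$, let $\dim E$ be the infimum of the $d>0$ for which $E$ has countable covers by balls $\mathcal B(\theta^j,\delta_j)$ with $\sum_j\delta_j^d$ arbitrarily small.

For $D=1$ this is the usual Hausdorff dimension in the norm $|\cdot|_\Sigma$. For $D\ge2$, $\Delta$ measures the smallest principal angle between two spans, and it is not a metric. This choice is natural here, because one irregular direction can spoil every index whose span contains it. Lemma 3 below shows that $\dim\mathcal S=\infty$ for every $D$.

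We use two estimators. Put $v_i=h^{-1}\langle\theta,X_i-x\rangle$, $K_i=K(v_i)$ and $\mathbf r_i=(1,v_i^\top)^\top$. The local linear estimator is
$$\widehat F(\theta,y,x)=\Big[\sum_{i=1}^nW_i\mathbf 1_{\{Y_i\le y\}}\Big]_0^1,\qquad W_i=(1,0,\dots,0)\Big(\sum_{j=1}^nK_j\mathbf r_j\mathbf r_j^\top\Big)^{-1}\mathbf r_iK_i.$$
Here $[\cdot]_0^1$ is truncation to $[0,1]$, and $W_i=0$ if the matrix is singular. For $D=1$ this is the truncated estimator of [5], with the signed score as locating function and without smoothing in $y$, since $Y$ may be discrete.

To reach faster rates we use a second kernel $J$ and set
$$\widetilde q(y,u)=\frac1{nh^D}\sum_{i=1}^n\mathbf 1_{\{Y_i\le y\}}J\Big(\frac{u-\langle\theta,X_i\rangle}h\Big),\qquad \widetilde p=\widetilde q(+\infty,\cdot),\qquad \widetilde F=\big[\widetilde q/\widetilde p\,\big]_0^1,$$
with $\widetilde F=0$ when $\widetilde p\le0$.

## 3 Assumptions and main results

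The letters $C$ and $c$ denote positive constants that may change from line to line. We use the following assumptions.

**(H1)** The law of $X$ has a density $w\in L^2(\mu_0)$ with respect to a probability measure $\mu_0$ such that, for every $A>0$,
$$\Big|\int e^{\mathrm i\langle v,z\rangle}d\mu_0(z)\Big|\le C_A(1+|v|_\Sigma)^{-A},\qquad v\in\mathcal H.$$

**(H2)** **(i)** $K$ is the product of $D$ copies of a bounded symmetric probability density supported in $[-1,1]$, whose variance is denoted by $m_2$.

**(ii)** $J$ is an even Schwartz function whose Fourier transform takes values in $[0,1]$ and equals $1$ on the unit ball.

**(iii)** $h\to0$ and $nh^D\to\infty$.

**(H3)** The random index $\widehat\theta_n$ is independent of the sample. There are $\kappa>D$, numbers $\sigma_n\in(0,1]$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that
$$\mathbb P\big(\{\widehat\theta_n\in\mathcal B(\theta,\delta)\}\cap\Omega_n\big)\le(\delta/\sigma_n)^\kappa,\qquad\theta\in\mathcal S,\ \delta>0.$$

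**Comments on assumptions.** Assumption (H1) concerns the curves only. It holds in each of the following situations.

1. $X$ is centred Gaussian with covariance $\Sigma$. We call this *the Gaussian case*.
2. $X$ is the sum of an arbitrary random curve and an independent Gaussian curve with covariance $\Sigma$.
3. $X$ is a diffusion on $[0,1]$, started at $0$, with unit diffusion coefficient and bounded measurable drift. Here $\mu_0$ is Wiener measure, and $w\in L^2(\mu_0)$ by Girsanov's formula.
4. $X$ has covariance $\Sigma$ and independent standardised principal scores with a common smooth density, all of whose derivatives are integrable. For each $A$, the characteristic function of a score is then bounded by $(1+ct^2)^{-A}$ for some $c>0$, and $\prod_j(1+ct_j^2)\ge1+c\sum_jt_j^2$.

Assumption (H2) is under the control of the statistician. Assumption (H3) is used only in Theorem 5, and Lemma 5 verifies it for a simple class of estimators.

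### 3.1 Regularity outside a finite-dimensional set

For $y\in(-\infty,+\infty]$, put $\psi_\theta(y,t)=\mathbb E[\mathbf 1_{\{Y\le y\}}e^{\mathrm i\langle\theta t,X\rangle}]$. For $s>0$, define the exceptional sets
$$\mathcal E_s=\Big\{\theta:\sup_y\int(1+\|t\|)^{s}|\psi_\theta(y,t)|\,dt=\infty\Big\},$$
$$\mathcal E'_s=\Big\{\theta:\sup_y\int(1+\|t\|)^{2s}|\psi_\theta(y,t)|^2dt=\infty\Big\}.$$
They depend on the law of $(X,Y)$, but not on $x$, $y$ or $n$.

**Theorem 1** *Under (H1), for every response and every $s>0$,*
$$\dim\mathcal E_s\le2s+D,\qquad\dim\mathcal E'_s\le2s.$$
*In the Gaussian case there is a two-valued response, with conditional probabilities continuous on $\mathcal H$, for which both bounds are equalities for every $s>0$.*

The first of the following lemmas is a quantitative form of the upper bounds. The second describes the regularity obtained. We write
$$e_T(\theta)=\sup_y\int_{T\le\|t\|<2T}|\psi_\theta(y,t)|^2dt.$$

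**Lemma 1** *Assume (H1) and let $\eta>0$. There is a constant $C$, independent of the response, such that for all $T\ge1$ and $0<\varepsilon\le1$ the set $\{\theta:e_T(\theta)>\varepsilon\}$ is covered by at most $C\varepsilon^{-1}(T/\varepsilon)^\eta$ balls of radius $CT^{-1}(T/\varepsilon)^\eta$.*

**Lemma 2** *Let $\theta\notin\mathcal E_s$. Then all the densities $q_\theta(y,\cdot)$ exist and are bounded and continuous. If $p_\theta(u)>0$, then $F_\theta(y\mid\cdot)$ is $\lfloor s\rfloor$ times continuously differentiable near $u$, and its Taylor expansion of degree $\lfloor s\rfloor$ at $u$ has remainder $o(\|v\|^s)$ at $u+v$. Moreover, for $u_1,u_2$ near $u$ and all $y_1,y_2$,*
$$|F_\theta(y_1\mid u_1)-F_\theta(y_2\mid u_2)|\le C\big(\|u_1-u_2\|^{\min(s,1)}+|G(y_1)-G(y_2)|^{s/(s+D)}\big).$$

**Comments.** Take $D=1$ and assume (H1). If the marginal distribution function $G$ is Hölder continuous, then a joint Hölder condition of the kind assumed in [5] holds locally on $\{p_\theta>0\}$ for every $\theta$ outside $\bigcap_{s>0}\mathcal E_s$. This set has dimension at most one. Twice differentiability in the score needs no condition on $G$, and it holds outside a set of dimension at most five. It therefore holds for almost every member of any bi-Lipschitz family of indices with at least six parameters.

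### 3.2 Mean square convergence

Fix $x$ and $y$. An estimator $\check F_n(\theta,u)$ is any measurable function of $\theta$, $u$ and the sample. It may use the whole curves and the law of $X$. Its pointwise and integrated errors are
$$R_n(\theta)=\mathbb E\big[\check F_n(\theta,\langle\theta,x\rangle)-F(\theta,y,x)\big]^2,$$
$$\overline R_n(\theta)=\mathbb E\int\big[\check F_n(\theta,u)-F_\theta(y\mid u)\big]^2p_\theta^2(u)\,du.$$
An error that is undefined counts as infinite.

**Theorem 2** **(i)** *Assume (H1) and (H2)(ii). Let $0<r<1$, and use $\widetilde F$ with $h=n^{-(1-r)/D}$. For every response, outside a set of indices of dimension at most $D/(1-r)$, we have $R_n(\theta)=O(n^{-r})$ for all $y$ and all $x$ with $p_\theta(\langle\theta,x\rangle)>0$. Outside a set of dimension at most $Dr/(1-r)$, we have $\overline R_n(\theta)=O(n^{-r})$ for all $y$.*

**(ii)** *In the Gaussian case, fix $x$, $y$ and any sequence of estimators. There is a two-valued response, with $\mathbb P(Y\le y\mid X=\cdot)$ continuous and between $1/4$ and $3/4$, such that for every $0<r<1$*
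$$\dim\{\theta:R_n(\theta)\ne O(n^{-r})\}\ge\frac D{1-r},\qquad\dim\{\theta:\overline R_n(\theta)\ne O(n^{-r})\}\ge\frac{Dr}{1-r},$$
*and*
$$\dim\Big\{\theta:\liminf_n\mathbb P\big(|\check F_n(\theta,\langle\theta,x\rangle)-F(\theta,y,x)|\le n^{-r/2}\big)=0\Big\}\ge\frac D{1-r}.\tag{1}$$

*Consequently, in the Gaussian case,*
$$\boxed{\ \inf_{\text{estimators}}\ \sup_{\text{responses}}\ \dim\{\theta:R_n(\theta)\ne O(n^{-r})\}=\frac D{1-r},\ }$$
*and the corresponding value for $\overline R_n$ is $Dr/(1-r)$.*

The lower bound is built on a Cantor family of indices. Let $0<\alpha<1$, let $k>D$ be an integer, and put $d=k\alpha$. Let $\nu$ be the product of $k$ copies of the natural probability measure on the two-piece Cantor subset of $[0,1]$ with contraction ratio $2^{-1/\alpha}$. Choose $|\cdot|_\Sigma$-orthonormal vectors $e_{l,j}$, for $1\le l\le D$ and $0\le j\le k$, and define $\theta(\omega)\in\mathcal S$ by
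$$\theta_l(\omega)=\frac{e_{l,0}+\sum_{j=1}^k\omega_je_{l,j}}{\sqrt{1+\|\omega\|^2}},\qquad\omega\in[0,1]^k.$$

We treat two problems together.

- In the *pointwise problem* we require $d>D$, and set $\beta=d-D$ and $\mathcal V=\{0\}$.
- In the *integrated problem* we set $\beta=d$ and $\mathcal V=[0,1]^D$.

**Lemma 3** *If $\nu(E)>0$, then $\dim\{\theta(\omega):\omega\in E\}\ge(k-D)\alpha$.*

**Lemma 4** *In the Gaussian case, fix $x$, $\alpha$, $k$, one of the two problems, $r>\beta/(\beta+D)$ and $0<a\le1/4$. There are random continuous functions $g_n:\mathcal H\to[-1,1]$ and numbers $\varepsilon_n\to0$ with the following property.*

*Let $g^0:\mathcal H\to[1/4+a,3/4-a]$ be continuous. Given $g_n$, let $Y\in\{y,y+1\}$ satisfy $\mathbb P(Y=y\mid X)=g^0(X)+ag_n(X)$. Then, for every estimator, every $\omega\in\operatorname{supp}\nu$ and every $u\in\langle\theta(\omega),x\rangle+\mathcal V$,*
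$$\mathbb P\big(|\check F_n(\theta(\omega),u)-F_{\theta(\omega)}(y\mid u)|\le n^{-r/2}\big)\le\varepsilon_n,$$
*where the probability is over both $g_n$ and the sample.*

We turn to the local linear estimator. With $u=\langle\theta,x\rangle$ and $F=F(\theta,y,x)$, put
$$V=\frac{F(1-F)}{p_\theta(u)}\int K^2,\qquad B_2=\frac{m_2}2\sum_{l=1}^D\frac{\partial^2F_\theta(y\mid u)}{\partial u_l^2},\qquad B_s=0\ \text{ for }s<2.$$

**Theorem 3** *Assume (H1) and (H2), and let $0<s\le2$. For every response, every $\theta\notin\mathcal E_s$, every $y$ and every $x$ with $p_\theta(\langle\theta,x\rangle)>0$,*
$$\mathbb E\big[\widehat F(\theta,y,x)-F(\theta,y,x)\big]^2=B_s^2h^4+\frac V{nh^D}+o(h^{2s})+o\Big(\frac1{nh^D}\Big).$$

**Comments.** The expansion itself is classical [11]. What is new is that it holds for every response, with $s=2$, outside a set of dimension at most $D+4$. With $h=n^{-1/(D+4)}$ it gives the rate $n^{-4/(D+4)}$. By Theorem 2(ii), no estimator can guarantee this rate outside a set of smaller dimension when the curves are Gaussian. For a single index, the dimension five is therefore exact.

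### 3.3 Asymptotic normality

**Theorem 4** *In the setting of Theorem 3, suppose also that $0<F(\theta,y,x)<1$ and $nh^{2s+D}=O(1)$. Then*
$$\sqrt{nh^D}\,\big(\widehat F(\theta,y,x)-F(\theta,y,x)-B_sh^2\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,V).$$

For $0<\gamma<1$, let $t_{1-\gamma/2}$ be the standard normal quantile, and consider the interval
$$I_n=\widehat F\pm t_{1-\gamma/2}\Big(\widehat F(1-\widehat F)\sum_{i=1}^nW_i^2\Big)^{1/2}.$$

**Corollary 1** *Assume (H1) and (H2)(i), and let $h=n^{-a}$ with $1/(D+4)<a<1/D$. For every response, outside a set of indices of dimension at most $1/a$, the coverage of $I_n$ tends to $1-\gamma$ at all $(x,y)$ with $p_\theta(\langle\theta,x\rangle)>0$ and $0<F(\theta,y,x)<1$.*

*In the Gaussian case, for each $(x,y)$ there is a response for which the coverage has lower limit zero on a set of indices of dimension $1/a$.*

So far the index has been fixed while $n$ grows. The next result allows both the index and the response to change with $n$. Its target is the conditional distribution of a new response given the score that is actually reported.

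**Theorem 5** *In the Gaussian case, assume (H2) and (H3), and fix $x$ and $y$. Let the response be arbitrary, possibly depending on $n$, subject to $c\le\mathbb P(Y\le y\mid X)\le1-c$ for a fixed $c>0$. Suppose that $\langle\widehat\theta_n,x\rangle=O_P(1)$ and that*
$$h\le\sigma_nn^{-1/\kappa-\eta}\quad\text{for some }\eta>0.$$
*Then $F(\widehat\theta_n,y,x)$ is defined with probability tending to one, and*
$$\Big(\frac{nh^D\,\widetilde p}{\widetilde F(1-\widetilde F)\int J^2}\Big)^{1/2}\big(\widetilde F-F(\widehat\theta_n,y,x)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),$$
*where $\widetilde F$ and $\widetilde p$ are computed along $\widehat\theta_n$ at $u=\langle\widehat\theta_n,x\rangle$.*

**Lemma 5** *In the Gaussian case with $D=1$, let $\kappa\ge2$ be an integer and let $\mathcal R$ be a fixed bounded operator of rank at least $\kappa+1$. Let $\ell$ be a measurable function with values $\pm1$. From a separate sample of size $m\to\infty$, form*
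$$\widehat v=\mathcal R\Big(\frac1m\sum_{i=1}^m\ell(Y_i')X_i'\Big),\qquad\widehat\theta_n=\widehat v/|\widehat v|_\Sigma.$$
*Then (H3) holds with $\sigma_n=c\,m^{-(\kappa+1)/(2\kappa)}$, uniformly over responses.*

The operator $\mathcal R$ may be the identity, or a fixed truncated or ridge inverse of $\Sigma$. The condition $\langle\widehat\theta_n,x\rangle=O_P(1)$ holds if $\mathcal R$ has finite rank, or if $x$ is in the range of $\Sigma^{1/2}$. For example, take $m=n$, $0<\eta_0<1/2$ and $\kappa>3/(2\eta_0)$. Then $h=n^{-1/2-\eta_0}$ is admissible, and Theorem 5 gives intervals of length $O_P(n^{-1/4+\eta_0/2})$.

### Discussion of the scope of the results

Under (H1), an assumption of finite smoothness in the score excludes only a finite-dimensional part of an infinite-dimensional set of indices. For Gaussian curves, Theorem 2 and Corollary 1 give the exact exchange between precision and the size of that part. In particular, the bandwidth $n^{-a}$ exposes the usual interval to failure on a set of dimension $1/a$, and on no set of larger dimension.

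**Remark 1** The exceptional set depends on the unknown law, and the results do not certify any prescribed index. If an exact single-index model holds with a rough link, the true index is itself exceptional. Theorem 5 still applies in that situation, but its target is the conditional law along the estimated index.

**Remark 2** Theorem 1 and Lemmas 1 and 2 concern only the law of one pair $(X,Y)$. They remain available for stationary dependent observations. The statistical results are proved here for independent observations, and their sharpness is proved only for Gaussian curves.

## 4 Appendix

**Proof of Lemma 1.** Let $\mathcal A_T=\{t:T\le\|t\|<2T\}$, and fix $A>\max\{D,(D+1)/\eta\}$. Let $\theta^1,\dots,\theta^N$ satisfy $e_T(\theta^j)>\varepsilon$ and $\Delta(\theta^j,\theta^{j'})>\delta$ for $j\ne j'$. We shall bound $N$ for a suitable $\delta$.

*Almost orthogonality.* Define an operator $\mathcal T$ from $L^2(\mu_0)$ to $L^2(\{1,\dots,N\}\times\mathcal A_T)$ by
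$$\mathcal Tf(j,t)=\int f(z)e^{\mathrm i\langle\theta^jt,z\rangle}d\mu_0(z).$$
By (H1), the kernel of $\mathcal T\mathcal T^*$ is bounded in modulus by $C_A(1+|\theta^jt-\theta^{j'}t'|_\Sigma)^{-A}$. If $j=j'$, the norm in this expression is $\|t-t'\|$. If $j\ne j'$, then
$$|\theta^jt-\theta^{j'}t'|_\Sigma^2=(\|t\|-\|t'\|)^2+\|t\|\|t'\|\,\Big|\theta^j\frac t{\|t\|}-\theta^{j'}\frac{t'}{\|t'\|}\Big|_\Sigma^2\ge T^2\delta^2.$$
Schur's test therefore gives
$$\|\mathcal T\|^2\le C\big(1+NT^D(T\delta)^{-A}\big).\tag{2}$$

*Uniformity in $y$.* By the randomised quantile transform, there is a uniform variable $Y^*$ on $(0,1)$ such that $\{Y\le y\}=\{Y^*\le G(y)\}$ almost surely. For an interval $I$, put
$$f_I(z)=w(z)\,\mathbb P(Y^*\in I\mid X=z).$$
Then $\psi_{\theta^j}(y,t)=\mathcal Tf_{(0,G(y)]}(j,t)$, and $|\mathcal Tf_I|$ is at most the length of $I$. Over the dyadic intervals of one generation, the functions $f_I$ are nonnegative and add up to $w$. Hence $\sum_I\|f_I\|^2\le\|w\|^2$ in each generation.

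Let $m\ge0$ be the least integer with $4^{-m}\operatorname{vol}(\mathcal A_T)\le\varepsilon/4$, so that $m+1\le C(1+\log(T/\varepsilon))$. The interval $(0,G(y)]$ is the disjoint union of at most one dyadic interval from each generation $0,\dots,m$ and a remainder of length at most $2^{-m}$. The remainder contributes at most $\sqrt\varepsilon/2$ to the norm in $L^2(\mathcal A_T)$. Since $e_T(\theta^j)>\varepsilon$, the Cauchy–Schwarz inequality gives
$$\frac\varepsilon4\le(m+1)\sum_I\int_{\mathcal A_T}|\mathcal Tf_I(j,t)|^2dt,$$
where $I$ runs over all dyadic intervals of generations $0,\dots,m$.

*Counting.* Summing over $j$ and using (2), we obtain
$$N\varepsilon\le C_1(m+1)^2\big(1+NT^D(T\delta)^{-A}\big),$$
where $C_1$ depends only on $A$, $C_A$, $D$ and $\|w\|$. Choose
$$\delta=T^{-1}\big(2C_1(m+1)^2T^D/\varepsilon\big)^{1/A}\le CT^{-1}(T/\varepsilon)^\eta.$$
Then $N\le2C_1(m+1)^2/\varepsilon\le C\varepsilon^{-1}(T/\varepsilon)^\eta$. A maximal separated family therefore exists, and the balls of radius $\delta$ around its members cover the set. ∎

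**Proof of Theorem 1 (upper bounds).** Fix $\lambda>0$, and let $E_j=\{\theta:e_{2^j}(\theta)>2^{-j\lambda}\}$. By Lemma 1, for every $\eta>0$, the set $E_j$ is covered by $C2^{j(\lambda+\eta)}$ balls of radius $C2^{-j(1-\eta)}$. If $d>\lambda$ and $\eta$ is small enough, then
$$\sum_j2^{j(\lambda+\eta)}2^{-jd(1-\eta)}<\infty.$$
The tails of this series correspond to covers of $\limsup_jE_j$, so $\dim\limsup_jE_j\le\lambda$.

Now let $\theta\notin\limsup_jE_j$. For all large $j$, uniformly in $y$,
$$\int_{\mathcal A_{2^j}}(1+\|t\|)^{2s}|\psi_\theta|^2dt\le C2^{j(2s-\lambda)},\qquad\int_{\mathcal A_{2^j}}(1+\|t\|)^s|\psi_\theta|\,dt\le C2^{j(2s+D-\lambda)/2}.$$
The second bound uses the Cauchy–Schwarz inequality. On bounded sets we use $|\psi_\theta|\le1$. Thus $\theta\notin\mathcal E'_s$ if $\lambda>2s$, and $\theta\notin\mathcal E_s$ if $\lambda>2s+D$. Letting $\lambda$ decrease to these values proves the bounds. The equality statement is proved after Theorem 2. ∎

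**Proof of Lemma 2.** Fourier inversion gives the bounded continuous densities
$$q_\theta(y,u)=(2\pi)^{-D}\int e^{-\mathrm it\cdot u}\psi_\theta(y,t)\,dt,$$
which may be differentiated $\lfloor s\rfloor$ times under the integral sign.

The remainder of $e^{\mathrm i\tau}$ after its Taylor polynomial of degree $\lfloor s\rfloor$ is bounded by $C|\tau|^s$, and it is $o(|\tau|^s)$ as $\tau\to0$. By dominated convergence, the Taylor remainders of $q_\theta(y,\cdot)$ and $p_\theta$ are $o(\|v\|^s)$. The same is then true of their quotient at a point where $p_\theta>0$.

The bound $|e^{\mathrm i\tau}-1|\le2|\tau|^{\min(s,1)}$ gives the Hölder estimate in $u$ for $q_\theta$, uniformly in $y$. Also $|\psi_\theta(y_1,t)-\psi_\theta(y_2,t)|\le|G(y_1)-G(y_2)|$, so that for every $T>0$
$$|q_\theta(y_1,u)-q_\theta(y_2,u)|\le C\big(T^D|G(y_1)-G(y_2)|+T^{-s}\big).$$
We optimise in $T$ and divide by $p_\theta$, which is locally bounded below. ∎

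**Proof of Theorem 2(i).** Put $s=Dr/(2(1-r))$. Then $2s+D=D/(1-r)$ and $h^{2s}=(nh^D)^{-1}=n^{-r}$. We have
$$p_\theta|\widetilde F-F_\theta|\le2\big(|\widetilde q-q_\theta|+|\widetilde p-p_\theta|\big).\tag{3}$$
Indeed, if $\widetilde p\ge p_\theta/2>0$, this follows from $|\widetilde F-F_\theta|\le|\widetilde q-F_\theta\widetilde p|/\widetilde p$. Otherwise it follows from $|\widetilde F-F_\theta|\le1$ and $p_\theta\le2|\widetilde p-p_\theta|$.

By (H2)(ii), the Fourier transform of $\mathbb E\widetilde q-q_\theta$ is bounded in modulus by $|\psi_\theta|\mathbf 1_{\{\|t\|>1/h\}}$.

If $\theta\notin\mathcal E_s$, the bias of $\widetilde q$ is therefore $O(h^s)$, uniformly in $u$ and in $y\le+\infty$. Its variance is at most $(nh^D)^{-1}\|p_\theta\|_\infty\int J^2$.

If $\theta\notin\mathcal E'_s$, the densities exist in $L^2$, and by Plancherel's identity the integrated squared bias is $O(h^{2s})$. The integrated variance is at most $(nh^D)^{-1}\int J^2$.

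Both claims now follow from (3) and the upper bounds of Theorem 1. ∎

**Proof of Lemma 3.** Fix any $\theta'\in\mathcal S$. Let $P_l$ send a vector to its coordinates along $e_{l,0},\dots,e_{l,k}$, for the inner product of $|\cdot|_\Sigma$. This map is $1$-Lipschitz, and
$$P_l(\theta(\omega)t)=t_l\,(1,\omega)/\sqrt{1+\|\omega\|^2}.$$

Suppose that $|\theta(\omega)t-\theta't'|_\Sigma\le\delta$ for unit vectors $t$ and $t'$. Some $l$ has $|t_l|\ge D^{-1/2}$, and for this $l$ the vector $(1,\omega)$ lies within $C\delta$ of $P_l(\operatorname{span}\theta')$. Dropping the first coordinate, we see that $\{\omega:\theta(\omega)\in\mathcal B(\theta',\delta)\}$ is contained in the $C\delta$-neighbourhood of a union of $D$ subspaces of $\mathbb R^k$. We may take each of them to have dimension $D$.

Each such subspace is the graph, over some $D$ coordinates, of a linear map with entries at most $1$ in modulus. To see this, choose a maximal minor of a basis and apply Cramer's rule. Once these $D$ coordinates of $\omega$ are fixed, each of the other $k-D$ is confined to an interval of length $C\delta$, which has Cantor measure at most $C\delta^\alpha$. Hence
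$$\nu\{\omega:\theta(\omega)\in\mathcal B(\theta',\delta)\}\le C\delta^{(k-D)\alpha},$$
with $C$ independent of $\theta'$. Every cover of the image of $E$ thus satisfies $\sum_j\delta_j^{(k-D)\alpha}\ge\nu(E)/C$. ∎

**Proof of Lemma 4.** It suffices to consider large $n$.

*Construction.* Put
$$h=n^{-1/(\beta+D)},\qquad L=\log n,\qquad b=h^{\beta/2}L^{-d/2-1}.$$
Let $(\omega^i)$ be a maximal $(h/L)$-separated subset of $\operatorname{supp}\nu$, and write $\theta^i=\theta(\omega^i)$. Balls of radius $\rho\le1$ centred in $\operatorname{supp}\nu$ have $\nu$-measure comparable to $\rho^d$. Consequently,
$$\#\{i:\|\omega^i-\omega\|\le\rho\}\le C(\rho L/h)^d,\qquad\rho\ge h.\tag{4}$$

Let $\varphi:\mathbb R^D\to[0,1]$ be continuous, equal to $1$ on $[-2,2]^D$ and zero outside $[-3,3]^D$. Let $\Lambda=\{0\}$ in the pointwise problem, and $\Lambda=\{0,\dots,\lfloor1/h\rfloor\}^D$ in the integrated problem. With independent variables $\xi_{i,j}$, uniform on $[-1,1]$, define
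$$\varphi_{i,j}(z)=\varphi\big(h^{-1}\langle\theta^i,z-x\rangle-j\big),\qquad g_n=\chi\Big(b\sum_i\sum_{j\in\Lambda}\xi_{i,j}\varphi_{i,j}\Big),$$
where $\chi$ is truncation to $[-1,1]$.

Fix $\omega\in\operatorname{supp}\nu$ and $v\in\mathcal V$. Write $\theta=\theta(\omega)$ and $u=\langle\theta,x\rangle+v$. Let $Z$ be independent of the $\xi_{i,j}$ and have the Gaussian conditional law of $X$ given $\langle\theta,X\rangle=u$. This is the law of $X+\Sigma\theta(u-\langle\theta,X\rangle)$. Since $g^0+ag_n$ is bounded and continuous, its mean under this law is continuous in $u$, and so
$$F_\theta(y\mid u)=\mathbb E_Z[g^0(Z)+ag_n(Z)].\tag{5}$$
All the estimates below are uniform in $\omega$, $v$, $g^0$ and the estimator.

*Overlap of the perturbations.* We claim that
$$\sum_{i,j}\mathbb E\varphi_{i,j}^2(Z)\le CL^dh^{-\beta}.\tag{6}$$
In the integrated problem, at most $7^D$ of the $\varphi_{i,j}(z)$ are nonzero for each $i$ and $z$, and (4) gives (6).

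In the pointwise problem, let $\varrho_i$ be the cosine of the angle between $(1,\omega)$ and $(1,\omega^i)$. The vector $\langle\theta^i,Z\rangle$ is Gaussian with covariance $(1-\varrho_i^2)I_D$. Lagrange's identity gives $1-\varrho_i^2\ge\|\omega-\omega^i\|^2/(1+k)^2$. Therefore
$$\mathbb E\varphi_{i,0}^2(Z)\le C\min\{1,(h/\|\omega-\omega^i\|)^D\}.$$
We sum over dyadic shells around $\omega$, using (4) and $d>D$. The total is at most
$$CL^d\sum_{m\ge0:\ 2^mh\le C}2^{m(d-D)}\le CL^dh^{D-d},$$
which proves (6).

*One coefficient moves the target.* Choose $i$ with $\|\omega^i-\omega\|\le h/L$, and let $j=\lfloor v/h\rfloor$ coordinatewise. Write $\xi=\xi_{i,j}$, $\varphi_*=\varphi_{i,j}$ and $g_n=\chi(b\xi\varphi_*+S)$, where $S$ collects the other terms. We have
$$h^{-1}\langle\theta^i,Z-x\rangle-j=(v/h-j)+h^{-1}\langle\theta^i-\theta,Z-x\rangle.$$
The first term lies in $[0,1]^D$. The second is $O(1/L)$ in $L^2$. Indeed, the components of $\theta^i-\theta$ are combinations, with coefficients $O(h/L)$, of the finitely many chosen orthonormal vectors, and the scores of $Z-x$ along these vectors have bounded means and variances. Thus $\mathbb P(\varphi_*(Z)\ne1)\le CL^{-2}$.

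By (6), and because the coefficients are independent and centred, $\mathbb ES^2(Z)\le Cb^2L^dh^{-\beta}=CL^{-2}$. Markov's inequality now shows that the coefficients other than $\xi$ satisfy
$$\mathbb P_Z\big(\varphi_*(Z)=1,\ |S(Z)|\le1/2\big)\ge1/2\tag{7}$$
with probability at least $1-CL^{-2}$.

Fix such coefficients, and take $n$ so large that $b\le1/2$. For every $z$, $g_n(z)$ is nondecreasing in $\xi$. On the event in (7), it has slope $b$ throughout $[-1,1]$. By (5), the target increases with $\xi$ at a rate of at least $ab/2$. Hence, for any real number $\tau$,
$$\mathbb P_\xi\big(|\tau-F_\theta(y\mid u)|\le n^{-r/2}\big)\le\frac{2n^{-r/2}}{ab}.\tag{8}$$

*That coefficient cannot be detected.* Replacing $\xi$ by $0$ changes the conditional probability by at most $ab\varphi_*$, and all conditional probabilities lie in $[1/4,3/4]$. The Kullback–Leibler divergence between the two laws of the sample is thus at most
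$$Cnb^2\,\mathbb E\varphi_*^2(X)\le Cnb^2h^D=CL^{-d-2}.$$
By Pinsker's inequality, their total variation distance is at most $C/L$.

A sample drawn with $0$ in place of $\xi$ is independent of $\xi$, so (8) applies with $\tau$ equal to the estimate computed from that sample. The probability in the lemma is therefore at most
$$\varepsilon_n=\frac CL+\frac{2n^{-r/2}}{ab}.$$
This tends to zero because $r>\beta/(\beta+D)$. ∎

**Proof of Theorem 2(ii).** Call a *configuration* a choice of one of the two problems, a rational $\alpha$, an integer $k$ and a rational $r'>\beta/(\beta+D)$, all admissible in Lemma 4. List the configurations in a sequence, indexed by $j\ge1$, in which each occurs infinitely often.

Apply Lemma 4 to the $j$th configuration with $a_j=2^{-j-2}$, and choose $n_j>n_{j-1}$ so that its bound is at most $2^{-j}$. Draw the corresponding functions $g^{(j)}$ independently, and put
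$$g=\frac12+\sum_{j\ge1}a_jg^{(j)}.$$
The function $g$ is continuous and takes values in $[1/4,3/4]$. Its law does not depend on the estimator. Let $Y\in\{y,y+1\}$ with $\mathbb P(Y=y\mid X)=g(X)$.

For fixed $g$, let $\pi_j(g,\omega)$ be the sampling probability of the event in Lemma 4, for the $j$th configuration and sample size $n_j$. In the integrated problem we also average it uniformly over $u\in\langle\theta(\omega),x\rangle+\mathcal V$. Conditioning on $g^0=g-a_jg^{(j)}$, which takes values in $[1/4+a_j,3/4-a_j]$, we obtain
$$\mathbb E\sum_j\int\pi_j(g,\omega)\,d\nu_j(\omega)\le\sum_j2^{-j}<\infty,$$
where $\nu_j$ is the measure of the $j$th configuration. Almost every $g$ therefore has the following property: for every configuration and $\nu$-almost every $\omega$,
$$\pi_j(g,\omega)\to0\quad\text{along the occurrences of that configuration.}\tag{9}$$

Fix such a $g$, and fix $r\in(0,1)$. Given $d_0<D/(1-r)$, choose a small rational $\alpha$ and an integer $k>D$ with
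$$d_0<(k-D)\alpha,\qquad D<k\alpha<D/(1-r).$$
In the pointwise problem we then have $\beta/(\beta+D)=1-D/d<r$, so there is a configuration with $r'<r$. By (9), for $\nu$-almost every $\omega$, the error at $\theta(\omega)$ exceeds $n^{-r'/2}$ with probability tending to one along a subsequence. Such an index belongs to the set in (1), and it satisfies $R_n\ne O(n^{-r})$. By Lemma 3, both sets have dimension at least $d_0$.

For the integrated error, let $d_0<Dr/(1-r)$, and choose $\alpha$ and $k>D$ with $d_0<(k-D)\alpha<k\alpha<Dr/(1-r)$. Then $\beta/(\beta+D)=d/(d+D)<r$, and again we may take $r'<r$. The density $p_\theta$ is standard normal, so it is bounded below on $\langle\theta(\omega),x\rangle+[0,1]^D$. Thus (9) gives $\overline R_n(\theta(\omega))\ge cn^{-r'}$ along a subsequence, for $\nu$-almost every $\omega$, and Lemma 3 applies as before.

In both cases we let $d_0$ increase to its bound. ∎

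**Proof of Theorem 1 (equality).** Almost every $g$ in the preceding proof works simultaneously for the countably many estimators $\widetilde F$ with $h=n^{-1/(2s+D)}$ and $s>0$ rational. By the proof of Theorem 2(i), such an estimator can miss the rate $n^{-2s/(2s+D)}$ only on $\mathcal E_s$ for the pointwise error, and only on $\mathcal E'_s$ for the integrated error. Hence $\dim\mathcal E_s\ge2s+D$ and $\dim\mathcal E'_s\ge2s$ for rational $s$. The sets increase with $s$, so the same holds for every $s>0$. ∎

**Proof of Theorems 3 and 4.** Write $u=\langle\theta,x\rangle$ and $p=p_\theta(u)$. Since $p_\theta$ is continuous, the means of
$$\frac1{nh^D}\sum_iK_i\mathbf r_i\mathbf r_i^\top\qquad\text{and}\qquad\frac1{nh^D}\sum_iK_i^2$$
converge to $p\operatorname{diag}(1,m_2I_D)$ and $p\int K^2$ respectively.

Let $\mathcal G_n$ be the event that all these entries are within $(nh^D)^{-1/4}$ of their means. Bernstein's inequality gives
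$$\mathbb P(\mathcal G_n^c)\le C\exp\big(-c\sqrt{nh^D}\big)=o\big(1/(nh^D)\big).$$

On $\mathcal G_n$, we have $W_i=(1+o(1))K_i/(nh^Dp)$, uniformly in $i$ and in the design. For large $n$ the weights are therefore nonnegative, and
$$\sum_iW_i=1,\quad\sum_iW_iv_i=0,\quad\sum_iW_iv_iv_i^\top=m_2I_D+o(1),\quad\sum_iW_i^2=\frac{\int K^2+o(1)}{nh^Dp}.\tag{10}$$
In particular, the truncation has no effect on $\mathcal G_n$.

Condition on the scores. By (10) and Lemma 2, on $\mathcal G_n$ the conditional bias is
$$\sum_iW_iF_\theta(y\mid u+hv_i)-F_\theta(y\mid u)=B_sh^2+o(h^s),$$
and the conditional variance is
$$\sum_iW_i^2F_\theta(y\mid u+hv_i)\big(1-F_\theta(y\mid u+hv_i)\big)=\frac{V+o(1)}{nh^D}.$$
Outside $\mathcal G_n$ the squared error is at most $1$. This proves Theorem 3.

If $V>0$, the conditionally independent summands are $O(1/(nh^D))$, which is negligible compared with the standard deviation of their sum. The Berry–Esseen inequality gives conditional asymptotic normality, uniformly on $\mathcal G_n$. Since $\sqrt{nh^D}\,o(h^s)\to0$, Theorem 4 follows. ∎

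**Proof of Corollary 1.** Take $s=(1/a-D)/2\in(0,2)$. Then $nh^{2s+D}=1$, $B_s=0$ and $\dim\mathcal E_s\le1/a$. The first assertion follows from Theorem 4, (10) and Slutsky's lemma.

In the Gaussian case, (10) holds on $\mathcal G_n$ for every $\theta$, since it uses only the continuity and positivity of $p_\theta$. For $r<1-aD$, the half-length of $I_n$ is thus at most $n^{-r/2}$ with probability tending to one. Apply (1) to $\widehat F$, and let $r$ increase to $1-aD$. The coverage then has lower limit zero on a set of dimension at least $1/a$. For this response $1/4\le F\le3/4$, so the first assertion gives equality. ∎

**Proof of Theorem 5.** Put $h'=hn^{\eta/2}$. Then $n(h'/\sigma_n)^\kappa\le n^{-\kappa\eta/2}$, and $1/n\le h'\le1$ for large $n$. Fix $\lambda\in(D,\kappa)$, and set $T_j=2^j/h'$ and $\varepsilon_j=2^{-j\lambda}/n$ for $j\ge0$.

By Lemma 1, used with an exponent $\eta'$, and by (H3),
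$$\begin{aligned}\mathbb P\big(\{e_{T_j}(\widehat\theta_n)>\varepsilon_j\}\cap\Omega_n\big)&\le C\varepsilon_j^{-1}(T_j\sigma_n)^{-\kappa}(T_j/\varepsilon_j)^{\eta'(1+\kappa)}\\&\le Cn^{-\kappa\eta/2}\,2^{-j(\kappa-\lambda)}\big(2^{j(1+\lambda)}n^2\big)^{\eta'(1+\kappa)}.\end{aligned}$$
For small $\eta'$, the sum over $j$ tends to zero. So, with probability tending to one,
$$\sup_y\int_{\|t\|\ge1/h'}|\psi_{\widehat\theta_n}(y,t)|\,dt\le C\sum_{j\ge0}(T_j^D\varepsilon_j)^{1/2}\le C(nh'^D)^{-1/2}=o\big((nh^D)^{-1/2}\big).\tag{11}$$
The constants do not depend on the response.

Condition on a value $\theta$ of $\widehat\theta_n$ for which (11) holds and $u=\langle\theta,x\rangle$ satisfies $\|u\|\le M$. Then $q=q_\theta(y,\cdot)$ is continuous and $p=p_\theta$ is the standard normal density. Hence $F=q(u)/p(u)$ is defined and lies in $[c,1-c]$.

Write $J_h=h^{-D}J(\cdot/h)$. By (11), the functions $J_h*q-q$, $J_{h'}*q-q$ and $J_h*p-p$ are all uniformly $o((nh^D)^{-1/2})$. Since $0\le q\le1$, the function $J_{h'}*q$ is Lipschitz with constant $C/h'$. Therefore
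$$|q(u-hv)-q(u)|\le C\|v\|n^{-\eta/2}+o(1).$$

The variables
$$\zeta_i=J\Big(\frac{u-\langle\theta,X_i\rangle}h\Big)\big(\mathbf 1_{\{Y_i\le y\}}-F\big)$$
are independent and bounded, and they satisfy
$$h^{-D}\mathbb E\zeta_i=J_h*q(u)-F\,J_h*p(u)=o\big((nh^D)^{-1/2}\big),$$
$$h^{-D}\mathbb E\zeta_i^2=\int J^2(v)\big[(1-2F)q+F^2p\big](u-hv)\,dv=p(u)F(1-F)\int J^2+o(1).$$
The last main term is bounded below, because $\|u\|\le M$. By the Berry–Esseen inequality,
$$\Big(nh^Dp(u)F(1-F)\int J^2\Big)^{-1/2}\sum_i\zeta_i\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),$$
uniformly over these indices and responses.

Finally, $\widetilde p(u)=p(u)+o_P(1)$ and $\widetilde q/\widetilde p-F=\sum_i\zeta_i/(nh^D\widetilde p)$. The truncation is thus inactive with probability tending to one, and Slutsky's lemma gives the conditional form of the result. We integrate over $\widehat\theta_n$ and let $M\to\infty$. ∎

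**Proof of Lemma 5.** Choose $|\cdot|_\Sigma$-orthonormal vectors $f_1,\dots,f_{\kappa+1}$ in the range of $\mathcal R$, and put $Pv=(\langle\Sigma f_j,v\rangle)_{j\le\kappa+1}$. The map $P\mathcal R$ is onto, so $P\mathcal RX$ is a nondegenerate Gaussian vector. Whatever the response, $\ell(Y)P\mathcal RX$ has a density bounded by twice the maximum of that Gaussian density.

We use the following case of the Rényi entropy power inequality of Bobkov and Chistyakov [6]: a sum of $m$ independent vectors in $\mathbb R^p$, each with density at most $M_0$, has density at most $(e/m)^{p/2}M_0$. It follows that $P\widehat v$ has density at most $Cm^{(\kappa+1)/2}$. In particular, $\widehat v\ne0$ almost surely.

Let $M=1+\mathbb E|\mathcal RX|_\Sigma$ and $\Omega_n=\{m^{-1}\sum_i|\mathcal RX_i'|_\Sigma\le M\}$. By the law of large numbers $\mathbb P(\Omega_n)\to1$, and this event does not involve the response. On $\Omega_n$ we have $|\widehat v|_\Sigma\le M$.

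If in addition $\Delta(\widehat\theta_n,\theta)\le\delta\le1$, then $P\widehat v$ lies within $M\delta$ of the segment $[-M,M]P\theta$. That region has volume at most $C\delta^\kappa$. Hence
$$\mathbb P\big(\{\widehat\theta_n\in\mathcal B(\theta,\delta)\}\cap\Omega_n\big)\le Cm^{(\kappa+1)/2}\delta^\kappa.$$
For $\delta>1$ the bound in (H3) is trivial. ∎
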